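\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\Det}{\mathrm{det}}
\newcommand{\Ran}{\mathrm{ran}}
\newcommand{\Iid}{\mathrm{iid}}

\title{The Optimal Training Error of the Deep Ritz Method\\ over All Non-adaptive Sampling Strategies}
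\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu and Wang bounded the training error of the quasi-Monte Carlo Deep Ritz Method by $O(n^{-1}(\log n)^d)$ for $C^d$ data on $[0,1]^d$, where $n$ is the mini-batch size. We determine how far this bound can be improved by any choice of sample points made in advance. A fixed network is trained by projected gradient descent with a stable constant stepsize $\alpha$. We assume that the loss is strongly convex on a convex set of weights with an interior minimizer, and take the worst case over a small $C^s$ ball of right-hand sides. For the static Schr\"odinger equation and large dyadic $n$, the least training error of a deterministic strategy has exact order $(\alpha/n)^{2s/d}$ if $s<d$, $(\alpha/n)^2\log(2/\alpha)$ if $s=d$, and $\alpha^2n^{-2s/d}$ if $s>d$. For randomized strategies the transition occurs at $s=d/2$, where a logarithm appears exactly when $d$ is odd. At $s=d$ the randomized optimum is $\alpha^2n^{-3}$, while independent and identically distributed batches cannot improve on $\alpha n^{-3}$. Interlaced Sobol' points, scrambled in the randomized cases, attain all these orders. The same orders hold for the Poisson equation when $\alpha$ is at least a fixed negative power of $n$.
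\end{abstract}

\section{Introduction}

The Deep Ritz Method (DRM) \cite{EY} solves an elliptic partial differential equation (PDE) by minimizing its energy over a neural network. Each training step estimates the gradient of the energy from a mini-batch of $n$ points. Chen et al.\ \cite{CDLL} replaced Monte Carlo (MC) points by quasi-Monte Carlo (QMC) points, and Fu and Wang \cite{FW} analyzed the algorithm that reads its batches consecutively from one Sobol' sequence. They assumed a strongly convex loss, a constant stepsize $\alpha$ and $C^d$ data on $[0,1]^d$. The training error, which is the excess loss that remains in the long run, is then $O(n^{-1}(\log n)^d)$ for QMC and $O(n^{-1})$ for MC. These estimates leave open how small the training error can be made, and which points make it smallest.

Better upper bounds are known for related iterations. Buchholz et al.\ \cite{BWM} and Liu and Owen \cite{LO} use a fresh randomized QMC rule in each step. The bound in \cite{LO} is $\alpha$ times the variance of one batch, which is $O(\alpha n^{-3+\epsilon})$ in favorable cases. Liu and Owen remark that continuing along a single randomized sequence might perform better but is harder to analyze. Cancellation between consecutive gradient errors is exploited by Laruelle and Pag\`es \cite{LP} and by Lu, Meng and De Sa \cite{LMD}. Lauand and Meyn \cite{LM} obtain a squared error $O(\alpha^2)$ for a continuous-time iteration driven by analytic quasi-periodic signals. Lower bounds are available for independent sampling \cite{DCLZ} and for orderings of a finite sum \cite{CLY}. We know of no earlier bound that covers every sampling strategy for an integral loss and is sharp in both $n$ and $\alpha$.

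We obtain such bounds for data of any smoothness $s>0$. We keep the strong convexity hypothesis of \cite{FW}, but impose it on an arbitrary compact convex set of weights with an interior minimizer, and project the iterates onto that set. The dimension and the network are fixed. The work consists of three steps:
\begin{enumerate}
\item[(i)] a lower bound for every sequence of $n$-point rules with nonnegative weights, deterministic or random, that is chosen without seeing the right-hand side (Theorem~\ref{thm:lower});
\item[(ii)] an upper bound for interlaced Sobol' points and large dyadic $n$, of the same order for the Schr\"odinger equation, and for the Poisson equation when $\alpha\ge n^{-q}$ with $q$ fixed (Theorem~\ref{thm:upper});
\item[(iii)] a comparison of deterministic, randomized and independently repeated sampling (Table~\ref{tab}).
\end{enumerate}
The regularity $C^d$ assumed in \cite{FW} turns out to be critical. There the best deterministic strategy has worst-case training error of order $(\alpha/n)^2\log(2/\alpha)$. The logarithm cannot be removed, and it depends on the stepsize rather than on the batch size. For the plain gradient iteration, the comparison also answers the question of Liu and Owen: continuing along one scrambled sequence gains a factor $\alpha$ in the worst case when $s>d/2$.

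The proofs build on classical ideas. Bumps on empty cubes and random signs are due to Bakhvalov \cite{Ba}. Comparing different lengths of one sequence goes back to Roth \cite{Ro} and Sobol'; see \cite{Ow16}. For $d=s=n=1$, our deterministic quadrature lower bound is a form of Hal\'asz's $L^1$ discrepancy theorem \cite{Ha}; see \cite{Gr}. The stopping time in Lemma~\ref{lem:stop} adapts to higher derivatives a device from optimal matching \cite{AKT,Ta}. Digit interlacing is due to Dick \cite{Di08,Di11}, and was used in \cite{DP14} to obtain sequences with optimal $L^2$ discrepancy. The variance decomposition for scrambled points is Owen's \cite{Ow97}. We prove the quadrature estimates directly, because we need them for isotropic smoothness and without spare logarithms.

Section~\ref{sec:setting} describes the problems and the sampling strategies. Section~\ref{sec:error} contains the error analysis. Section~\ref{sec:ex} gives networks that satisfy our hypothesis, and Section~\ref{sec:con} concludes.

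\section{Sampling strategies in DRM}\label{sec:setting}

\subsection{PDE problems and their loss functionals}

Let $\Omega=[0,1]^d$, fix $s>0$, and put $\beta=s/d$. The space $C^s$ consists of the functions on $\Omega$ with continuous derivatives up to order $\lfloor s\rfloor$. If $s\notin\mathbb N$, the highest derivatives must also be H\"older continuous with exponent $s-\lfloor s\rfloor$. Integrals and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ are taken over $\Omega$, and $\|\cdot\|$ is the Euclidean or spectral norm.

We consider $-\Delta u+Vu=g$ in $\Omega$ with the homogeneous Neumann condition, in the two cases treated in \cite{FW}:
\begin{itemize}
\item the static Schr\"odinger equation, where $V\in C^s$ is positive and we set $\kappa=0$;
\item the Poisson equation, where $V=0$, $\int g=0$, and we set $\kappa=1$.
\end{itemize}
Let $v(x;\theta)$, $\theta\in\mathbb R^D$, be a network of fixed depth and width with the swish activation $\sigma(z)=z/(1+e^{-z})$. Section~\ref{sec:error} uses only that $v$ is $C^\infty$ in $(x,\theta)$ and that the last weight is an output bias, so that $\partial v/\partial\theta_D=1$. The loss is
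\[
\cL_g(\theta)=\int\mu_g(\cdot\,;\theta)+\frac\kappa2\Big(\int v(\cdot\,;\theta)\Big)^2,
\qquad
\mu_g=\tfrac12\|\nabla_xv\|^2+\tfrac12Vv^2-gv .
\]

\begin{assumption}\label{ass}
The set $\Theta\subset\mathbb R^D$ is compact and convex. For a reference right-hand side $g_0\in C^s$, the Hessian of $\cL_{g_0}$ has its spectrum in $[c_0,L_0]$ throughout $\Theta$, where $c_0>0$. The minimizer $\theta^*$ of $\cL_{g_0}$ over $\Theta$ is an interior point.
\end{assumption}

In \cite{FW} the set $\Theta$ is a cube centered at the origin. A network with a hidden layer is never strongly convex on such a cube, since the loss does not depend on the hidden weights when the output weights vanish. Assumption~\ref{ass} also allows a ball around any nondegenerate local minimizer. It is in force throughout Sections~\ref{sec:setting} and~\ref{sec:error}.

Fix $0<\alpha_0<\min\{1,2/L_0\}$ and then $\eta\in(0,c_0/4]$ with $\alpha_0(L_0+2\eta)<2$. The admissible right-hand sides form the set
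\[
\cG=\{g:\|g-g_0\|_{C^s}\le\delta\},
\]
restricted to $\int g=0$ for the Poisson equation. The difference $\cL_g-\cL_{g_0}=-\int(g-g_0)v$ is $O(\delta)$ in $C^2(\Theta)$. We may therefore fix $\delta,R>0$ so small that two properties hold for all $g\in\cG$. First, the Hessian of $\cL_g$ has its spectrum in $[c_0-\eta,L_0+\eta]$ on $\Theta$. Second, $\Theta$ contains the closed ball of radius $R$ about the minimizer $\theta_g$. In particular,
\begin{equation}\label{eq:growth}
\tfrac14c_0\|\theta-\theta_g\|^2\le\cL_g(\theta)-\cL_g(\theta_g)\le L_0\|\theta-\theta_g\|^2,\qquad\theta\in\Theta .
\end{equation}

\subsection{Training with a general sampling strategy}

\begin{definition}
A \emph{sampling strategy} with batch size $n$ is a sequence of rules
\[
Q_k(h)=\sum_{i=1}^nw_{i,k}\,h(X_{i,k}),\qquad X_{i,k}\in\Omega,\quad w_{i,k}\ge0,\quad\sum_{i=1}^nw_{i,k}=1,\qquad k=0,1,\dots
\]
It may depend on $n,\alpha,V,g_0$ and the network, but not on $g$ or on the iterates. The class $\Det$ consists of the deterministic strategies. The class $\Ran$ consists of all random strategies, with any joint law. The class $\Iid$ consists of those for which $Q_0,Q_1,\dots$ are independent and identically distributed; the nodes within one rule may be dependent.
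\end{definition}

Starting from $\theta_0\in\Theta$, with $0<\alpha\le\alpha_0$, we iterate
\begin{equation}\label{eq:iter}
\theta_{k+1}=\Pi_\Theta\big(\theta_k-\alpha G_k(\theta_k)\big),\qquad
G_k(\theta)=\nabla_\theta\Big[Q_k\big(\mu_g(\cdot\,;\theta)\big)+\frac\kappa2Q_k\big(v(\cdot\,;\theta)\big)^2\Big],
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection. The training error and its optimal value in a class $\star\in\{\Det,\Ran,\Iid\}$ are
\[
\Delta\cL_{\mathrm{tra}}(g)=\limsup_{k\to\infty}\E\big[\cL_g(\theta_k)-\cL_g(\theta_g)\big],
\qquad
\mathcal E_\star(n,\alpha)=\inf_{(Q_k)\in\star}\ \sup_{g\in\cG}\Delta\cL_{\mathrm{tra}}(g).
\]

\subsection{DRM with interlaced Sobol' points}

Fix an integer $r>\beta$ and put $S=rd$. We split the binary digits of $x\in[0,1)^d$ into $S$ \emph{streams}. For $1\le\nu\le d$ and $1\le u\le r$, stream number $r(\nu-1)+u$ consists of the digits of the $\nu$th coordinate in positions $u,u+r,u+2r,\dots$. A \emph{cell} of shape $\bl=(l_1,\dots,l_S)\in\mathbb N_0^S$ is obtained by prescribing the first $l_a$ digits of stream $a$, for every $a$. Its volume is $2^{-|\bl|}$, where $|\bl|=\sum_al_a$. A \emph{block} of length $2^m$ is an index set $\{b2^m,\dots,(b+1)2^m-1\}$ with $b\in\mathbb N_0$.

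Let $y_0,y_1,\dots$ be the $S$-dimensional Sobol' sequence. Define $x_i\in[0,1)^d$ by taking as its $a$th stream the digits of the $a$th coordinate of $y_i$. The Sobol' sequence is a $(t,S)$-sequence in base $2$ for some $t=t(S)$ \cite{So,DP10}. For the points $x_i$ this says:
\begin{itemize}
\item[(N)] If $|\bl|\le m-t$, every cell of shape $\bl$ contains exactly $2^{m-|\bl|}$ of the points indexed by any block of length $2^m$.
\end{itemize}

To \emph{scramble} the sequence \cite{Ow97,Di11}, toss an independent fair coin for every stream $a$, position $l$ and binary word of length $l-1$. Digit $l$ of stream $a$ of a point is flipped according to the coin that belongs to its preceding $l-1$ original digits in that stream. Scrambling permutes the cells of each shape. Hence (N) still holds almost surely, and every scrambled point is uniformly distributed.

\begin{algorithm}[htbp]
\caption{DRM with interlaced Sobol' points}\label{alg}
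\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Theta$, batch size $n=2^\tau$, stepsize $\alpha$, version $\star\in\{\Det,\Ran,\Iid\}$
\STATE If $\star=\Ran$, scramble the whole sequence $(x_i)$ once.
\FOR{$k=0,1,2,\dots$}
\STATE If $\star\in\{\Det,\Ran\}$, let $Q_k$ be the average over $x_{kn},\dots,x_{kn+n-1}$.
\STATE If $\star=\Iid$, let $Q_k$ be the average over a fresh scramble of $x_0,\dots,x_{n-1}$.
\STATE Compute $\theta_{k+1}$ from \eqref{eq:iter}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Error analysis}\label{sec:error}

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities fixed in Section~\ref{sec:setting}, and never on $n,\alpha,k$, the function $g\in\cG$ or the strategy. For a random vector $Z$ we write $\|Z\|_{\mathbb P}=(\E\|Z\|^2)^{1/2}$.

The iteration remembers about $1/\alpha$ batches. Both of our bounds are therefore derived from the accumulated quadrature error of $K$ consecutive batches,
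\[
\cD_{k,K}(h)=n\sum_{l=k}^{k+K-1}\Big(Q_l(h)-\int h\Big).
\]
Its optimal size on the unit ball of $C^s$ will be given, for $K\ge1$, by
\[
\omega_\Det(n,K)=\begin{cases}(nK)^{1-\beta},&s<d,\\ \sqrt{\log 2K},&s=d,\\ n^{1-\beta},&s>d,\end{cases}
\qquad
\omega_\Ran(n,K)=\begin{cases}(nK)^{1/2-\beta},&s<d/2,\\ \sqrt{\log 2K},&s=d/2\notin\mathbb N,\\ n^{1/2-\beta},&\text{otherwise},\end{cases}
\]
and $\omega_\Iid(n,K)=K^{1/2}n^{1/2-\beta}$. Each of these functions satisfies
\begin{equation}\label{eq:omega}
\omega_\star(n,K)\le\omega_\star(n,\lambda K)\le\lambda\,\omega_\star(n,K),\qquad\lambda\ge1 .
\end{equation}
The corresponding orders of the training error, listed explicitly in Table~\ref{tab}, are
\[
\varepsilon_\star(n,\alpha)=\Big(\frac\alpha n\,\omega_\star(n,1/\alpha)\Big)^2 .
\]

\subsection{Lower bounds}

We look for a perturbation of $g_0$ that disturbs the iteration without moving the minimizer. Let $T$ be the span of the functions $\partial_{\theta_i}v(\cdot\,;\theta^*)$, and let $P$ be the $L^2$-orthogonal projection onto $T$. The space $T$ is finite dimensional, consists of smooth functions and contains the constants. Put
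\[
\tD_{k,K}(f)=\cD_{k,K}(f-Pf).
\]
Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$ and $\int\psi=1$. A dyadic cube $I$ of \emph{level} $j$ has side $2^{-j}$. If $x_I$ is its lowest corner, we set $\psi_I(x)=\psi(2^j(x-x_I))$, so that $\int\psi_I=|I|=2^{-jd}$. The next two lemmas hold for every realization of every strategy.

\begin{lemma}\label{lem:empty}
There is $\gamma\in(0,1/2]$, depending only on $T$ and $d$, with the following property. If $K\ge1$ and $nK\le\gamma2^{jd}$, then at least $\gamma2^{jd}$ cubes $I$ of level $j$ satisfy
\[
|\tD_{k,K}(\psi_I)|\ge\tfrac12\,nK\,2^{-jd}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda=n\sum_{l=k}^{k+K-1}Q_l$, and let $\phi\in T$ satisfy $\Lambda(u)=\int u\phi$ for all $u\in T$. Since $1\in T$, we have $\int Pf=\int f$ and $\int\phi=nK$. It follows that
\[
\tD_{k,K}(f)=\Lambda(f)-\Lambda(Pf)=\Lambda(f)-\int f\phi,\qquad\|\phi\|_\infty\ge nK .
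\]
By finite dimensionality, $\operatorname{Lip}(\phi)\le C_T\|\phi\|_\infty$. Choose $j_0\ge0$ with $C_T\sqrt d\,2^{-j_0}\le1/2$, and set $\gamma=2^{-j_0d-1}$. Let $I_0$ be a closed cube of level $j_0$ that contains a maximum point of $|\phi|$. On $I_0$ the function $\phi$ has constant sign and $|\phi|\ge nK/2$.

The hypothesis gives $j>j_0$, so $I_0$ contains $2\gamma2^{jd}$ cubes of level $j$. At most $nK\le\gamma2^{jd}$ of them have a node of $\Lambda$ in their interior. For each of the others, $\Lambda(\psi_I)=0$ and $|\int\psi_I\phi|\ge nK|I|/2$.
\end{proof}

The logarithms arise because many levels contribute at the same time. Call $I$ \emph{large at time $m$} if $|\tD_{k,m}(\psi_I)|\ge\gamma/8$. Let $\chi_j(m)$ be the fraction of the cubes of level $j$ that are large at time $m$.

\begin{lemma}\label{lem:scales}
Let $K\ge2^{2d+2}$ be an integer, $\cJ=\{j:1\le\gamma2^{jd}/n\le K/2\}$ and $J=\#\cJ$. Then $J\ge(\log_2K)/(2d)$, and
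\[
\frac1K\sum_{m=1}^K\sum_{j\in\cJ}\chi_j(m)\ge\frac{\gamma J}4 .
\]
\end{lemma}

\begin{proof}
We have $J\ge\log_2(K/2)/d-1\ge(\log_2K)/(2d)$. Fix $j\in\cJ$ and let $u=\lfloor\gamma2^{jd}/n\rfloor$. Then $1\le u\le K/2$ and $\gamma/2\le nu2^{-jd}\le\gamma$. For $0\le m\le K-u$ we have
\[
\tD_{k,m+u}-\tD_{k,m}=\tD_{k+m,u}.
\]
By Lemma~\ref{lem:empty}, the right side has absolute value at least $\gamma/4$ on $\psi_I$ for a fraction at least $\gamma$ of the cubes of level $j$. Each such cube is large at time $m$ or at time $m+u$. Thus $\chi_j(m)+\chi_j(m+u)\ge\gamma$. There are at least $K/2$ admissible values of $m$, and $\chi_j(0)=0$. Summing over $m$ gives $2\sum_{m=1}^K\chi_j(m)\ge\gamma K/2$, and we then sum over $j$.
\end{proof}

A sum of bumps $\pm|I|\psi_I$ over $J$ levels can have $C^d$ norm of order $J$. Discarding some of the cubes reduces this to $\sqrt J$.

\begin{lemma}\label{lem:stop}
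Let $\cI$ be a family of dyadic cubes whose levels lie in a set $\cJ$ of $J\ge1$ elements, and suppose $\sum_{I\in\cI}|I|\ge\gamma J/4$. For any signs $\epsilon_I$ there is a subfamily $\cI'\subset\cI$ with
\[
\sum_{I\in\cI'}|I|\ge\frac{\gamma J}8,\qquad\Big\|\sum_{I\in\cI'}\epsilon_I|I|\psi_I\Big\|_{C^d}\le C\sqrt J .
\]
\end{lemma}

\begin{proof}
Let $u_j$ be the vector of all derivatives of order $d$ of $\sum\epsilon_I|I|\psi_I$, where the sum runs over the cubes of level $j$ in $\cI$. Then $\|u_j\|\le C$ pointwise, $\operatorname{Lip}(u_j)\le C2^j$, and $u_j$ has mean zero on every cube of level at most $j$. For $i\le j$, subtracting from $u_i$ a constant on each cube of level $j$ gives $|\int u_i\cdot u_j|\le C2^{i-j}$. Hence $U=\sum_{j\in\cJ}u_j$ satisfies $\int\|U\|^2\le C_1J$.

Write $U_I$ for the mean of $U$ over $I$. If $I$ has level $j$, then $U_I$ is the mean over $I$ of $\sum_{i<j}u_i$, a function with Lipschitz constant at most $C2^j$. Therefore
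\begin{equation}\label{eq:osc}
\Big\|\sum_{i\le j}u_i(x)-U_I\Big\|\le C,\qquad x\in I .
\end{equation}

Set $\lambda=(8C_1J/\gamma)^{1/2}$. Call a dyadic cube \emph{bad} if it is contained in, or equal to, a dyadic cube $I$ with $\|U_I\|>\lambda$. The maximal bad cubes are disjoint and satisfy $\lambda^2|I|\le\int_I\|U\|^2$. So all bad cubes together cover a volume of at most $\gamma/8$. Let $\cI'$ consist of the cubes in $\cI$ that are not bad. On each of the $J$ levels we remove a volume of at most $\gamma/8$, which proves the first claim.

Let $f=\sum_{I\in\cI'}\epsilon_I|I|\psi_I$, and take $x$ outside the boundaries of all dyadic cubes. The cube $\Omega$ is not bad, since $U_\Omega=0$. Let $j\le\max\cJ$ be the largest level at which the cube $I$ containing $x$ is not bad. No ancestor of $I$ is bad, so the vector of derivatives of order $d$ of $f$ at $x$ equals $\sum_{i\le j}u_i(x)$. By \eqref{eq:osc}, its norm is at most $\lambda+C$. This bound extends to all $x$ by continuity. Derivatives of lower order are bounded by $C\sum_j2^{-j}$.
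\end{proof}

\begin{lemma}\label{lem:hard}
For all integers $n,K\ge1$ there is a finite set $\mathcal H$ of smooth functions with $\|h\|_{C^s}\le1$ and $Ph=0$ that has the following property. For every strategy of class $\star$ and every $k$, there are $h\in\mathcal H$ and $1\le m\le K$ with
\[
\|\cD_{k,m}(h)\|_{\mathbb P}\ge c\,\omega_\star(n,K).
\]
\end{lemma}

\begin{proof}
Consider the nonzero functions $f=\sum_I\epsilon_I|I|^\beta\psi_I$ with $\epsilon_I\in\{0,\pm1\}$, where $I$ runs over the cubes of all levels $j$ with $2^{jd}\le2^dnK/\gamma$. There are finitely many of them. Since $\|f-Pf\|_{C^s}\le C_2\|f\|_{C^s}$, we may take for $\mathcal H$ the functions $(f-Pf)/(C_2\|f\|_{C^s})$. It remains to find $f$ and $m$ with $\|\tD_{k,m}(f)\|_{\mathbb P}\ge c\,\omega_\star(n,K)\|f\|_{C^s}$.

\emph{One level.} Given $m\le K$, let $j$ be the smallest level with $nm\le\gamma2^{jd}$, so that $2^{jd}\le2^dnm/\gamma$. Use only this level. Then $\|f\|_{C^s}\le C$ for all choices of signs. For a deterministic strategy, let $\epsilon_I$ be the sign of $\tD_{k,m}(\psi_I)$. Lemma~\ref{lem:empty} gives
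\[
\tD_{k,m}(f)\ge\tfrac12\gamma\,nm\,2^{-js}\ge c(nm)^{1-\beta}.
\]
For a random strategy, the average of $\E|\tD_{k,m}(f)|^2$ over all $\epsilon_I=\pm1$ equals
\[
2^{-2js}\,\E\sum_I|\tD_{k,m}(\psi_I)|^2\ge\tfrac14\gamma(nm)^22^{-jd-2js}\ge c(nm)^{1-2\beta},
\]
and some fixed choice of signs does at least as well. Taking $m=K$ or $m=1$ settles the classes $\Det$ and $\Ran$, except for the two logarithmic cases with $K\ge2^{2d+2}$.

For the class $\Iid$, the variable $\tD_{k,K}(f)$ is a sum of $K$ independent copies of $Z=\tD_{k,1}(f)$. Its second moment is $K\E Z^2+K(K-1)(\E Z)^2\ge K\E Z^2$. So the function $f$ found for $m=1$ gives $\E|\tD_{k,K}(f)|^2\ge cKn^{1-2\beta}$.

\emph{The class $\Det$ with $s=d$.} By Lemma~\ref{lem:scales} there is $m\le K$ with $\sum_{j\in\cJ}\chi_j(m)\ge\gamma J/4$. Let $\cI$ be the family of cubes with level in $\cJ$ that are large at time $m$, and let $\epsilon_I$ be the sign of $\tD_{k,m}(\psi_I)$. Lemma~\ref{lem:stop} provides $f$ with $\|f\|_{C^d}\le C\sqrt J$ and $\tD_{k,m}(f)\ge\gamma^2J/64$. The ratio is at least $c\sqrt J\ge c\sqrt{\log2K}$.

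\emph{The class $\Ran$ with $s=d/2\notin\mathbb N$.} Use all cubes with level in $\cJ$, with signs $\pm1$. For a derivative of order $\lfloor s\rfloor$, level $j$ contributes at most $C2^{-j/2}\min\{1,2^j\|x-y\|\}$ to the increment between $x$ and $y$. These terms sum to at most $C\|x-y\|^{1/2}$. The derivatives themselves are bounded by geometric series, so $\|f\|_{C^s}\le C$. By Lemma~\ref{lem:scales}, the average of $\E|\tD_{k,m}(f)|^2$ over the signs and over $m$ is
\[
\E\,\frac1K\sum_{m=1}^K\sum_{j\in\cJ}2^{-jd}\sum_{I\text{ of level }j}|\tD_{k,m}(\psi_I)|^2\ge\Big(\frac\gamma8\Big)^2\frac{\gamma J}4\ge c\log2K .
\]
Some fixed signs and some $m$ attain this bound.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold for either equation. Let $n\ge1$ and $0<\alpha\le\alpha_0$, and take any strategy of class $\star$. There is $g_1\in\cG$, with $g_1-g_0$ smooth and $\theta_{g_1}=\theta^*$, such that for any initial weights
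\[
\max\big\{\Delta\cL_{\mathrm{tra}}(g_0),\ \Delta\cL_{\mathrm{tra}}(g_1)\big\}\ge c\,\varepsilon_\star(n,\alpha).
\]
\end{theorem}

\begin{proof}
Let $K=\lfloor1/\alpha\rfloor$. Lemma~\ref{lem:hard} offers only finitely many pairs $(h,m)$, so one pair works for infinitely many $k$. By \eqref{eq:omega},
\begin{equation}\label{eq:io}
\limsup_{k\to\infty}\|\cD_{k,m}(h)\|_{\mathbb P}\ge c\,\omega_\star(n,1/\alpha).
\end{equation}
Put $g_1=g_0+\delta h$. Since $Ph=0$, we have $\int h=0$ and $\int h\,\nabla_\theta v(\cdot\,;\theta^*)=0$. Thus $g_1\in\cG$ and $\theta_{g_1}=\theta^*$.

Write $G_l^0$ and $G_l^1$ for the batch gradients belonging to $g_0$ and $g_1$. Their difference is $\delta Q_l(h\nabla_\theta v)$, whose last component is $\delta Q_l(h)$. Hence
\begin{equation}\label{eq:diff}
\frac\delta n|\cD_{k,m}(h)|\le\Big\|\sum_{l=k}^{k+m-1}G^0_l(\theta^*)\Big\|+\Big\|\sum_{l=k}^{k+m-1}G^1_l(\theta^*)\Big\| .
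\end{equation}

Now run \eqref{eq:iter} for either right-hand side, and set $\varrho_l=\|\theta_l-\theta^*\|$. Every $Q_l$ is a probability measure. So there is $M$, independent of the strategy, such that $G_l$ is bounded by $M$ and $M$-Lipschitz on $\Theta$. If the projection acts in step $l$, it moves the point by at most $\alpha M$, and $\theta_{l+1}\in\partial\Theta$, so that $\varrho_{l+1}\ge R$. In every case,
\[
\|\theta_{l+1}-\theta_l+\alpha G_l(\theta^*)\|\le\alpha M\varrho_l+\alpha(M/R)\varrho_{l+1}.
\]
Summation gives
\[
\alpha\Big\|\sum_{l=k}^{k+m-1}G_l(\theta^*)\Big\|\le\varrho_k+\varrho_{k+m}+C\alpha\sum_{l=k}^{k+m}\varrho_l .
\]
Since $\alpha(m+1)\le2$, Minkowski's inequality bounds the upper limit of the $\|\cdot\|_{\mathbb P}$-norm of the left side by $C\limsup_l\|\varrho_l\|_{\mathbb P}$. Together with \eqref{eq:io} and \eqref{eq:diff}, this shows that one of the two runs satisfies
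\begin{equation}\label{eq:dist}
\limsup_{k\to\infty}\E\|\theta_k-\theta^*\|^2\ge c\,\varepsilon_\star(n,\alpha).
\end{equation}
The theorem follows from \eqref{eq:growth}.
\end{proof}

\begin{remark}
The derivation of \eqref{eq:dist} does not use convexity of the loss. For any network and any interior critical point $\theta^*$ of $\cL_{g_0}$, the point $\theta^*$ is also critical for $\cL_{g_1}$, and \eqref{eq:dist} holds for one of the two right-hand sides.
\end{remark}

\subsection{Upper bounds}

Fix $\rho$ with $\beta<\rho<r$. Let $\cW_p$ be the span of the indicators of all cells with $|\bl|\le p$. By (N), a block of length $2^m$ integrates $\cW_{m-t}$ exactly. The cells of shape $(j,\dots,j)$ are the dyadic cubes of level $rj$, and have volume $2^{-Sj}$.

\begin{lemma}\label{lem:approx}
Let $\|h\|_{C^s}\le1$. There are functions $h_j$ with $h=\sum_{j\ge0}h_j$ uniformly on $[0,1)^d$, and functions $M_j\ge0$ that are constant on the cubes of level $rj$, such that:
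\begin{enumerate}
\item[(i)] $|h_j|\le CM_j$ and $M_j\le C2^{-\beta Sj}$;
\item[(ii)] for every $p\ge Sj$ there is $w\in\cW_p$ with $|h_j-w|\le C2^{-\rho(p-Sj)}M_j$ pointwise;
\item[(iii)] the numbers $a_j=2^{\beta Sj}\|M_j\|_2$ are at most $C$, and $\sum_ja_j^2\le C$ if $s\in\mathbb N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_j$ be the $L^2$-projection onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube of level $rj$. Put $h_0=\pi_0h$ and $h_j=\pi_jh-\pi_{j-1}h$. On each cube of level $rj$, let $M_j$ be the root mean square of $h_j$ over that cube. Taylor's theorem and the equivalence of norms on polynomials give $\|h-\pi_jh\|_\infty\le C2^{-rjs}=C2^{-\beta Sj}$ and $|h_j|\le CM_j$. This proves the uniform convergence, (i), and the boundedness of $a_j$.

If $s\in\mathbb N$, extend $h$ to a function of bounded norm in $H^s(\mathbb R^d)$, and split its Fourier transform at $\|\zeta\|=2^{rj}$. Apply the Bramble--Hilbert estimate of order $s+1$ to the low frequencies, and the bound $\|f-\pi_jf\|_2\le\|f\|_2$ to the high frequencies. This yields
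\[
\|h-\pi_jh\|_2^2\le C\int_{\mathbb R^d}\min\{1,2^{-rj}\|\zeta\|\}^{2s+2}\,|\hat h(\zeta)|^2\,d\zeta .
\]
We have $\sum_j2^{2rjs}\min\{1,2^{-rj}\|\zeta\|\}^{2s+2}\le C\|\zeta\|^{2s}$, and $\|M_j\|_2=\|h_j\|_2\le\|h-\pi_{j-1}h\|_2$ for $j\ge1$. Now (iii) follows.

For (ii), consider first a monomial of degree $e\le\lfloor s\rfloor$ on $[0,1)^d$. Expanding each factor in binary digits writes it as a sum over positions $b_1,\dots,b_e\ge1$ of $2^{-A}$ times a product of $e$ digits, where $A=b_1+\dots+b_e$. The digit in position $b$ has place $\lceil b/r\rceil$ in its stream. Hence the product belongs to $\cW_p$ whenever $A\le r(p-e)$. The other terms contribute at most
\[
2^{-\rho(p-e)}\sum_{b_1,\dots,b_e}2^{-(1-\rho/r)A}\le C2^{-\rho p}.
\]
So for $p\ge0$, every polynomial $u$ of degree at most $\lfloor s\rfloor$ lies within uniform distance $C2^{-\rho p}\|u\|_2$ of $\cW_p$. Rescaling a cube of level $rj$ to the unit cube deletes the first $j$ digits of every stream. We apply the last estimate on each such cube, with $p-Sj$ in place of $p$. The resulting function lies in $\cW_p$.
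\end{proof}

\begin{lemma}\label{lem:det}
Let $(x_i)$ satisfy \textup{(N)}, and let $Q_k$ be the average over $x_{kn},\dots,x_{kn+n-1}$, where $n=2^\tau$. If $\|h\|_{C^s}\le1$, then for all $k\ge0$ and $K\ge1$,
\[
|\cD_{k,K}(h)|\le C\,\omega_\Det(n,K).
\]
In particular, $|Q_k(h)-\int h|\le Cn^{-\beta}$.
\end{lemma}

\begin{proof}
For a block $B$ of length $2^m$, write $\cD_B(f)=\sum_{i\in B}f(x_i)-2^m\int f$, and put $p=m-t$. Suppose $Sj\le p$, and take $w$ from Lemma~\ref{lem:approx}(ii). Both $w$ and $M_j$ are integrated exactly, so
\begin{equation}\label{eq:coarse}
|\cD_B(h_j)|=|\cD_B(h_j-w)|\le C2^{-\rho(p-Sj)}2^{m+1}\int M_j\le C2^{m(1-\beta)}2^{-(\rho-\beta)(m-Sj)}a_j .
\end{equation}
If $Sj>p$, then $|\cD_B(h_j)|\le C2^m2^{-\beta Sj}$ by Lemma~\ref{lem:approx}(i). Summing over $j$ gives $|\cD_B(h)|\le C2^{m(1-\beta)}$.

The index interval $[kn,(k+K)n)$ is the disjoint union of its maximal blocks. Their lengths lie between $n$ and $nK$, and each length occurs at most twice. A geometric series now proves the lemma for $\beta\ne1$.

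For $\beta=1$ we refine the estimate for $Sj>p$. By (N), a cube of level $rj$ contains at most $2^t$ of the points indexed by $B$. The Cauchy--Schwarz inequality gives
\[
\sum_{i\in B}|h_j(x_i)|\le C2^{m/2}\big(2^{t+Sj}\|M_j\|_2^2\big)^{1/2}\le C2^{(m-Sj)/2}a_j .
\]
The term $2^m|\int h_j|\le2^{m-Sj}a_j$ obeys the same bound, since $m-Sj<t$. With \eqref{eq:coarse} we obtain
\[
|\cD_B(h)|\le A_m:=C\sum_j2^{-\vartheta|m-Sj|}a_j,\qquad\vartheta=\min\{\rho-1,1/2\}.
\]
Here $s=d$ is an integer, so Lemma~\ref{lem:approx}(iii) and Young's inequality give $\sum_mA_m^2\le C$. At most $1+\log_2K$ block lengths occur. The Cauchy--Schwarz inequality therefore yields $|\cD_{k,K}(h)|\le C\sqrt{\log2K}$.
\end{proof}

\begin{lemma}\label{lem:ran}
Let $\star\in\{\Ran,\Iid\}$ and $\|h\|_{C^s}\le1$. For all $k\ge0$ and $K\ge1$, version $\star$ of Algorithm~\ref{alg} satisfies
\[
\|\cD_{k,K}(h)\|_{\mathbb P}\le C\,\omega_\star(n,K).
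\]
\end{lemma}

\begin{proof}
We start with the version $\Ran$. Let $h=\sum_{\bl}h^{\bl}$ be the orthogonal Haar expansion with respect to the streams. The function $h^{\bl}$ is constant on the cells of shape $\bl$. For each $a$ with $l_a\ge1$, it changes sign when digit $l_a$ of stream $a$ is flipped. The components with $|\bl|\le p$ form the projection of $h$ onto $\cW_p$. Each $x_i$ is uniform, so
\[
\cD_{k,K}(h)=\sum_{\bl\ne0}\ \sum_{kn\le i<(k+K)n}h^{\bl}(x_i)
\]
with convergence in mean square.

We have $\E[h^{\bl}(x_i)h^{\bl'}(x_{i'})]=0$ in two situations. The first is $\bl\ne\bl'$, say $l_a>l_a'$. The second is that $\bl=\bl'$ and the unscrambled points differ within the first $l_a-1$ digits of some stream $a$. In both situations, reversing the coin that acts on digit $l_a$ of stream $a$ of $x_i$ changes the sign of the first factor and leaves the second factor unchanged.

Fix $\bl$ with $|\bl|=p\ge1$. By (N), the sum of $h^{\bl}(x_i)$ over any block of length $2^{p+t}$ vanishes. If $p+t\le\tau$, the whole index interval is a union of such blocks. Otherwise, after removing the complete blocks, we are left with at most two index sets. Each lies in one block and has at most $\min\{nK,2^{p+t}\}$ elements. A cell of shape $((l_a-1)_+)_a$ contains at most $2^{t+S}$ points of that block, so each term is correlated with at most $2^{t+S}$ terms of its own set. It follows that
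\[
\E|\cD_{k,K}(h)|^2\le C\sum_{p\ge1,\ p>\tau-t}\min\{nK,2^p\}\sum_{|\bl|=p}\|h^{\bl}\|_2^2 .
\]

The inner sum is at most the squared $L^2$-distance from $h$ to $\cW_{p-1}$. Approximate $h_j$ as in Lemma~\ref{lem:approx}(ii) if $Sj\le p-1$, and by zero otherwise. The distance is then at most $2^{-\beta p}A_p$, where
\[
A_p=C\sum_j2^{-\vartheta|p-Sj|}a_j,\qquad\vartheta=\min\{\rho-\beta,\beta\}.
\]
The sequence $(A_p)$ is bounded, and $\sum_pA_p^2\le C$ if $s\in\mathbb N$. Hence
\[
\E|\cD_{k,K}(h)|^2\le C\sum_{p\ge1,\ p>\tau-t}\min\{nK,2^p\}\,2^{-2\beta p}A_p^2 .
\]
The right side is at most $C(nK)^{1-2\beta}$ if $\beta<1/2$, and at most $Cn^{1-2\beta}$ if $\beta>1/2$. If $\beta=1/2$, it is at most $C\log2K$ in general, and at most $C$ when $s\in\mathbb N$.

In the version $\Iid$, the $K$ batch errors are independent and centered. By the case $K=1$ just proved, each has variance at most $Cn^{1-2\beta}$.
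\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $r>s/d$. There are constants $n_0,c_1,C>0$ such that, for $n=2^\tau\ge n_0$, $0<\alpha\le\alpha_0$, $g\in\cG$ and $\theta_0\in\Theta$, version $\star$ of Algorithm~\ref{alg} satisfies
\[
\E\big[\cL_g(\theta_k)-\cL_g(\theta_g)\big]\le C\Big((1-c_1\alpha)^{2k}+\varepsilon_\star(n,\alpha)+\kappa\,n^{2-4r}\Big),\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Write $E_k=Q_k-\int$ and $\bar v(\theta)=\int v(\cdot\,;\theta)$. The $k$th empirical loss differs from $\cL_g$ by
\begin{equation}\label{eq:emp}
E_k(\mu_g+\kappa\bar vv)+\frac\kappa2E_k(v)^2 .
\end{equation}
The functions to which $E_k$ is applied, and their first two derivatives in $\theta$, are bounded in $C^s$ uniformly on $\Theta$. In each version, almost surely every batch is a block of a sequence satisfying (N). By Lemma~\ref{lem:det}, the gradient and the Hessian of \eqref{eq:emp} are therefore at most $Cn^{-\beta}$ in norm.

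Choose $n_0$ so that this bound is at most $\min\{\eta,R\}$ for $n\ge n_0$. Then $e_k:=G_k(\theta_g)$ satisfies $\|e_k\|\le R$. Moreover, $G_k(\theta_k)-e_k=H_k(\theta_k-\theta_g)$, where $H_k$ is the average of the empirical Hessian over the segment from $\theta_g$ to $\theta_k$. Its spectrum lies in $[c_0/2,L_0+2\eta]$. Thus
\[
\|\mathrm{Id}-\alpha H_k\|\le1-c_1\alpha,\qquad c_1=\min\{c_0/2,\ 2/\alpha_0-L_0-2\eta\}>0 .
\]

Define $z_0=0$ and $z_{k+1}=(1-\alpha)z_k-\alpha e_k$. Then $\|z_k\|\le R$, so $\theta_g+z_k\in\Theta$. Put $\xi_k=\theta_k-\theta_g-z_k$. The projection is nonexpansive and fixes $\theta_g+z_{k+1}$. Hence
\[
\|\xi_{k+1}\|\le\big\|(\mathrm{Id}-\alpha H_k)\xi_k+\alpha(\mathrm{Id}-H_k)z_k\big\|\le(1-c_1\alpha)\|\xi_k\|+C\alpha\|z_k\| .
\]
Iterating this inequality gives
\begin{equation}\label{eq:track}
\|\theta_k-\theta_g\|_{\mathbb P}\le(1-c_1\alpha)^k\|\theta_0-\theta_g\|+C\sup_l\|z_l\|_{\mathbb P}.
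\end{equation}

It remains to estimate $z_k=-\alpha\sum_{i=0}^{k-1}(1-\alpha)^ie_{k-1-i}$. By \eqref{eq:emp},
\[
e_k=E_k(F)+\kappa E_k(v)E_k(\nabla_\theta v),\qquad F=\nabla_\theta(\mu_g+\kappa\bar vv),
\]
with all functions evaluated at $\theta_g$. The functions $v$ and $\nabla_\theta v$ are smooth. We may therefore apply Lemma~\ref{lem:det} to them with $d(r-\frac12)$ in place of $s$. The product term then contributes at most $C\kappa n^{1-2r}$ to $\|z_k\|$.

For the linear term we use $(1-\alpha)^i=\sum_{m>i}\alpha(1-\alpha)^{m-1}$. Its contribution to $z_k$ equals
\[
-\frac\alpha n\sum_{m\ge1}\alpha(1-\alpha)^{m-1}\,\cD_{(k-m)_+,\,\min\{m,k\}}(F).
\]
By Lemmas~\ref{lem:det} and~\ref{lem:ran} and by \eqref{eq:omega}, the $m$th accumulated error has $\|\cdot\|_{\mathbb P}$-norm at most $C(1+\alpha m)\,\omega_\star(n,1/\alpha)$. Since $\sum_{m\ge1}\alpha(1-\alpha)^{m-1}(1+\alpha m)=2$, we conclude that
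\[
\|z_k\|_{\mathbb P}\le C\varepsilon_\star(n,\alpha)^{1/2}+C\kappa n^{1-2r}.
\]
Inserting this into \eqref{eq:track} and using \eqref{eq:growth} finishes the proof.
\end{proof}

\subsection{Comparison of the optimal training errors}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold. For $\star\in\{\Det,\Ran,\Iid\}$, $n=2^\tau\ge n_0$ and $0<\alpha\le\alpha_0$, the static Schr\"odinger equation satisfies
\[
c\,\varepsilon_\star(n,\alpha)\le\mathcal E_\star(n,\alpha)\le C\,\varepsilon_\star(n,\alpha).
\]
For each fixed $q>0$, the same holds for the Poisson equation in the range $n^{-q}\le\alpha\le\alpha_0$, with $C$ and $n_0$ depending also on $q$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the Poisson equation, note that $\varepsilon_\star\ge c\,\alpha^2n^{-1-2\beta}$ in all cases, and choose $r>\beta$ with $4r-2\ge2q+1+2\beta$.
\end{proof}

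\begin{table}[htbp]
\centering
\caption{The exact order $\varepsilon_\star(n,\alpha)$ of the optimal training error under the hypotheses of Corollary~\ref{cor}, with $\beta=s/d$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
smoothness & deterministic & randomized & i.i.d.\ batches\\\hline
$s<d/2$ & $(\alpha/n)^{2\beta}$ & $(\alpha/n)^{1+2\beta}$ & $\alpha n^{-1-2\beta}$\\\hline
$s=d/2$, $d$ odd & $\alpha/n$ & $(\alpha/n)^2\log(2/\alpha)$ & $\alpha n^{-2}$\\\hline
$s=d/2$, $d$ even & $\alpha/n$ & $(\alpha/n)^2$ & $\alpha n^{-2}$\\\hline
$d/2<s<d$ & $(\alpha/n)^{2\beta}$ & $\alpha^2n^{-1-2\beta}$ & $\alpha n^{-1-2\beta}$\\\hline
$s=d$ & $(\alpha/n)^2\log(2/\alpha)$ & $\alpha^2n^{-3}$ & $\alpha n^{-3}$\\\hline
$s>d$ & $\alpha^2n^{-2\beta}$ & $\alpha^2n^{-1-2\beta}$ & $\alpha n^{-1-2\beta}$\\\hline
\end{tabular}
\end{table}

The row $s=d$ corresponds to the regularity assumed in \cite{FW}. For the Schr\"odinger equation, interlacing two Sobol' coordinates per dimension replaces the bound $O(n^{-1}(\log n)^d)$ by $O((\alpha/n)^2\log(2/\alpha))$. No deterministic rules with nonnegative weights, Gaussian rules included, improve this order.

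The first column also shows when a small stepsize can replace a large batch. For $s<d$ the optimal order depends only on $\alpha/n$. For $s>d$ it equals $(\alpha/n)^{2\beta}\alpha^{2-2\beta}$, so at a fixed ratio $\alpha/n$ it is better to increase both $\alpha$ and $n$. The logarithm marks the transition between these regimes.

Finally, deterministic sampling is not always preferable to MC. For the Schr\"odinger equation, the MC gradient is unbiased with variance $O(1/n)$. The usual one-step estimate
\[
\E\|\theta_{k+1}-\theta_g\|^2\le(1-c_1\alpha)^2\,\E\|\theta_k-\theta_g\|^2+C\alpha^2/n
\]
gives a training error $O(\alpha/n)$ for all $g\in\cG$. If $s<d/2$, Theorem~\ref{thm:lower} shows that the worst-case training error of every deterministic strategy exceeds that of MC by a factor of at least $c(n/\alpha)^{1-2\beta}$.

\section{Examples}\label{sec:ex}

We check that Assumption~\ref{ass} is satisfied by actual networks. In both equations,
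\[
\mathcal A(u,w)=\int(\nabla u\cdot\nabla w+Vuw)+\kappa\int u\int w
\]
is an inner product on $H^1(\Omega)$, and $\cL_g=\frac12\mathcal A(v,v)-\int gv$.

\begin{example}
For the network $v=a\cdot x+b$ of depth one, the loss is a quadratic function with positive definite Hessian. Assumption~\ref{ass} holds for every admissible $g_0\in C^s$ and every sufficiently large cube of weights. The lower bounds thus apply under the global convexity hypothesis of \cite{FW} itself.
\end{example}

\begin{example}\label{ex:general}
Take any network and any $\theta^*$ at which the functions $\partial_{\theta_i}v$ are linearly independent. Write $v^*=v(\cdot\,;\theta^*)$. For the Poisson equation, adjust the output bias so that $\int v^*=0$. Let $Y$ be the span of the first and second $\theta$-derivatives of $v$ at $\theta^*$. Define the smooth function $g_0\in Y$ by
\[
\int g_0w=\mathcal A(v^*,w)\qquad\text{for all }w\in Y .
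\]
For the Poisson equation, the choice $w=1$ gives $\int g_0=0$. The gradient of $\cL_{g_0}$ vanishes at $\theta^*$. Its Hessian there is the Gram matrix $\big(\mathcal A(\partial_{\theta_i}v,\partial_{\theta_j}v)\big)$, which is positive definite. So Assumption~\ref{ass} holds on a small closed ball about $\theta^*$.
\end{example}

\begin{example}
Let $v=b+\sum_{i=1}^W\lambda_i\sigma(z_i)$, where $z_i=a_i\cdot x+b_i$. Suppose that all $\lambda_i$ and $a_i$ are nonzero and that the hyperplanes $\{z_i=0\}$ are distinct. Then Example~\ref{ex:general} applies. Indeed, a linear relation between the derivatives has the form
\[
\nu_0+\sum_i\big(\nu_i\sigma(z_i)+\ell_i(x)\sigma'(z_i)\big)=0
\]
with constants $\nu_i$ and affine functions $\ell_i$. It extends meromorphically to $\mathbb C^d$. On each complex hyperplane $z_i=(2m+1)\pi\sqrt{-1}$, $m\in\mathbb Z$, the function $\sigma(z_i)$ has a simple pole and $\sigma'(z_i)$ has a double pole. These complex hyperplanes are distinct, as one sees by separating the real and imaginary parts of their equations. Hence $\ell_i$ vanishes on two parallel hyperplanes, and so $\ell_i=0$. The simple poles then force $\nu_i=0$ for $i\ge1$, and finally $\nu_0=0$.
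\end{example}

\section{Conclusion}\label{sec:con}

For a fixed network with a locally strongly convex loss, we determined the least worst-case training error that constant-step DRM can reach with sample points chosen in advance. The result is sharp jointly in the stepsize and in large dyadic batch sizes, for every smoothness $s>0$. It covers deterministic, randomized and independently repeated sampling, and interlaced Sobol' points are optimal in each class.

The analysis has some limits. The constants depend on the dimension and the network, and we make no claim about high-dimensional performance at moderate $n$. The hard right-hand side depends on the strategy, on $n$ and on $\alpha$, so a particular smooth problem may be trained more accurately. For the Poisson equation, squaring the sample mean produces the extra term in Theorem~\ref{thm:upper}, and we do not know the optimal order when $\alpha$ is smaller than every power of $1/n$. The lower bounds do not cover adaptive sampling, momentum or averaging of the iterates. Filtering improves the dependence on $\alpha$ in the setting of \cite{LM}, and it would be interesting to know how it moves the critical smoothness.

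\end{document}
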